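# Bandits under Weighted Information: Optimal Regret between Constant and Logarithmic

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bandit under weighted information, the agent divides one unit of power among the arms, and the noise on an arm that receives power $p$ is scaled by $p^{-1/2}$. Müller and Rojas showed that the optimal regret for Gaussian noise is asymptotically $\sum_k(\sigma_k^2/\Delta_k)\log T$, and left the non-Gaussian case open. We show that even the rate $\log T$ can be improved, and we determine by how much. For a broad class of circularly symmetric noise laws, the optimal regret is of order

$$\sum_{k\ne k^\star}\frac1{\Delta_k}\int_1^T\frac{dt}{t\,J_k(t)},$$

where $J_k(t)$ measures the Fisher information of the noise at resolution $t^{-1/2}$. One policy attains this order without knowing the laws. If the laws are known and each $J_k$ is unbounded and slowly varying, the formula also gives the exact leading constant. Consequently, for every concave, unbounded, sublinear function $\rho$, there is a smooth noise density, within a factor arbitrarily close to one of the Gaussian, whose optimal regret is $(1+o(1))\rho(\log T)\sum_k1/\Delta_k$. A single square-root cusp in the density gives $\log\log T$. In these examples, uniformly efficient policies that play one arm per round still pay order $\log T$.

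## 1 Introduction

A policy for a stochastic multi-armed bandit must keep testing the arms that it believes to be suboptimal. Lai and Robbins [3] showed that a policy which performs well on every instance needs about $\log t$ nats of evidence against each such arm by round $t$. Each nat has a fixed price, so the regret is logarithmic.

Bandits under weighted information [1, 2] give the agent a further choice. It splits a unit power budget among the arms, and an arm with power $p$ returns, after rescaling, $\sqrt p\,\mu+\xi$. The model comes from gain estimation, where $\mu$ is the frequency response of a linear system, $\sqrt p$ is the amplitude of an input sinusoid and $\xi$ is output noise. For Gaussian $\xi$, information about $\mu$ is exactly proportional to $p$. Spreading the power then removes the cost of not knowing the variance [1], but leaves the rate unchanged. Müller and Rojas name non-Gaussian noise as a direction for future work.

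In this paper we show that spreading can change the rate itself. To hold $\log t$ nats at round $t$, the agent needs only $1/t$ new nats in that round, which it can obtain with an amplitude of roughly $t^{-1/2}$. A shift this small is sensitive to the fine structure of the noise density. If there is structure at ever finer scales, the price of a nat falls with time. The agent cannot postpone all exploration until the price is low, because the requirement of Lai and Robbins applies at every round. The optimal regret is therefore the integral of a falling price against $dt/t$.

### Our contributions

We establish:

1. a regret lower bound for non-Gaussian weighted information, which remains informative below the scale $\log T$;
2. a policy that attains this bound, including its constant, for known noise with unbounded, slowly varying information;
3. a version that needs no knowledge of the noise, attains the optimal order, and recovers the constant of [1] for Gaussian noise;
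4. an integral test that decides whether bounded regret is possible; and
5. nearly Gaussian examples that realize every concave, unbounded, sublinear function of $\log T$ as an optimal regret.

Section 2 sets up the problem. Section 3 gives the lower bound, Section 4 the policy and Section 5 the examples. Section 6 concludes. The proofs are in the appendix.

### 1.1 Related work

The Gaussian problem was studied in [2] for known variances and in [1] for unknown variances. The closest later work that we know of is by Chen and Li [4]. They consider scalar rewards $p\mu+p^b\xi$ with sub-Gaussian $\xi$, and obtain logarithmic regret for $b\le1/2$ and bounded regret for $b>1/2$. Our scaling is their critical case $b=1/2$. Their rates concern the whole sub-Gaussian class. We show that, at this one exponent, individual sub-Gaussian laws produce both regimes and a continuum of rates between them.

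Kleinberg, Slivkins and Upfal [5] use peaks, jumps and atoms of a known noise law to improve regret bounds in metric spaces, with one arm played per round. Bounded regret is also possible given prior information on the means [6] or free side observations [7]. Jun and Zhang [8] prove that a $\log\log T$ term is necessary in certain structured bandits. Here the means are unrestricted and no arm reveals anything about another. Cowan and Katehakis [9] obtain arbitrarily slow regret almost surely, whereas we study expected regret.

Several of our tools come from location estimation. It is classical that singular and "almost smooth" densities allow rates faster than $n^{-1/2}$ [10]. Gupta, Lee, Price and Valiant [11] use a Fisher information that depends on a smoothing radius, and their sawtooth perturbation of a Gaussian is a precursor of our examples. Learning a score function from data goes back to adaptive estimation [12], and our criterion for doing so is score matching [13]. Measuring divergence per unit of power follows Verdú [14]. On the bandit side, we use the change of measure in the form of [15], a UCB index [16] and the most-played-arm rule [17].

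## 2 Problem formulation

There are $K\ge2$ arms with unknown means $\mu_1,\dots,\mu_K\in\mathbb R^2$. We write $|\cdot|$ for the Euclidean norm and assume that a unique arm $k^\star$ maximizes $|\mu_k|$. Put $\mu^\star=\mu_{k^\star}$ and $\Delta_k=|\mu^\star|-|\mu_k|$.

In round $t$, a possibly randomized policy $\pi$ uses the past to choose powers $p_k^t\ge0$ with $\sum_kp_k^t=1$. For each arm with $p_k^t>0$ it observes

$$X_k^t=\mu_k+\xi_k^t\big/\sqrt{p_k^t},\qquad\text{or equivalently}\qquad Y_k^t=\sqrt{p_k^t}\,\mu_k+\xi_k^t .$$

An arm with zero power returns nothing. The noise vectors are independent across arms and rounds. Throughout, $\xi_k^t$ has a circularly symmetric density $f_k$ with $\sigma_k^2=\mathbb E|\xi_k^t|^2<\infty$. The model of [1] is the case $f_k(x)=(\pi\sigma_k^2)^{-1}e^{-|x|^2/\sigma_k^2}$. The regret is

$$R^\pi(T)=\sum_{k\ne k^\star}\Delta_k\,\mathbb E z_k(T),\qquad z_k(T)=\sum_{t\le T}p_k^t .$$

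A policy is *non-spreading* if all its powers lie in $\{0,1\}$. All asymptotic statements are for fixed means and densities.

### 2.1 The information profile

Let $f$ be a noise density, let $s=\sqrt f$, and let $\hat s$ be the unitary Fourier transform of $s$. By Plancherel's theorem, $|\hat s|^2$ is the density of a circularly symmetric random vector $W$. Define

$$J(u)=\mathbb E\min\{|W|^2,u\},\qquad G(T)=\int_1^T\frac{dt}{t\,J(t)} .\tag{1}$$

We call $J$ the *information profile* of $f$. It is positive, continuous and nondecreasing, and $J(u)/u$ is nonincreasing with limit zero.

The limit $J(\infty)=\|\nabla s\|_2^2\in(0,\infty]$ is half the Fisher information for one coordinate of the location. Heisenberg's inequality gives $J(\infty)\ge1/\sigma^2$, with equality only for the Gaussian. The truncation in (1) limits the contribution of features finer than $u^{-1/2}$.

We use the following conditions.

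- **(A1)** $f>0$ almost everywhere, and there is $B>0$ such that, for all $v\in\mathbb R^2$,
$$\int f(x)\Big(\log\frac{f(x)}{f(x-v)}-B\Big)_+dx\le B|v|^2 .$$
- **(A2)** $J(u)=O(u^{1-\gamma})$ as $u\to\infty$, for some $\gamma\in(0,1]$.
- **(A3)** $J$ is slowly varying, that is, $J(2u)/J(u)\to1$ as $u\to\infty$.

Condition (A1) limits the contribution of large likelihood ratios and is needed only for lower bounds. It requires no smoothness. For example, let $f_{\rm G}(x)=\pi^{-1}e^{-|x|^2}$ and suppose that $|\log(f/f_{\rm G})|\le b$. Then

$$\log\frac{f(x)}{f(x-v)}\le2b+|v|^2-2\langle x,v\rangle\le2b+1+|v|^2+\langle x,v\rangle^2,\tag{2}$$

so (A1) holds.

Condition (A2) asks only for some positive fractional smoothness of $s$ in $L^2$. Finite Fisher information implies (A3), and (A3) implies (A2) for every $\gamma<1$.

We write $J_k,G_k$ for the functions associated with $f_k$, and set

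$$\mathcal G(T)=\sum_{k\ne k^\star}\frac{G_k(T)}{\Delta_k}.$$

For Gaussian noise, $\mathcal G(T)\sim\sum_{k\neq k^\star}(\sigma_k^2/\Delta_k)\log T$, the optimal regret found in [1].

## 3 Regret lower bound

We use the notion of efficiency of [1, 3], but require it only for the noise at hand. The lower bound thus covers policies that know the densities.

**Definition 1 (Uniform efficiency).** A policy is *uniformly efficient* for $f_1,\dots,f_K$ if $R^\pi(T)=o(T^\alpha)$ for every $\alpha>0$ and all means with a unique optimal arm.

**Theorem 1 (Regret lower bound).** *Let every $f_k$ satisfy (A1), and let $\pi$ be uniformly efficient.*

*(a) There is $c>0$, depending only on the densities, such that $R^\pi(T)\ge c\,\mathcal G(T)-O(1)$.*

*(b) If every $J_k$ is also unbounded and satisfies (A3), then*

$$R^\pi(T)\ge(1-o(1))\,\mathcal G(T)-O(1).$$

The usual argument applies a change of measure at the final round only. Here that would give order $\log T/J(T)$, which is merely a constant when $J(u)\asymp\log u$. We apply it at every round and combine the resulting constraints by summation by parts.

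Table 1 places the theorem alongside the known results. Its last column is attained in Section 4.

**Table 1.** Regret of uniformly efficient policies when all arms share a density satisfying (A1) and (A2).

| Noise | Non-spreading lower bound [3] | Optimal regret with spreading |
|---|---|---|
| Gaussian | $\Omega(\log T)$ | $\sim\sum_{k\neq k^\star}(\sigma^2/\Delta_k)\log T$ [1] |
| $J(\infty)<\infty$ | $\Omega(\log T)$ | $\Theta(\log T)$ |
| $J(\infty)=G(\infty)=\infty$ | $\Omega(\log T)$ | $\Theta(G(T))=o(\log T)$, and $\sim\mathcal G(T)$ under (A3) |
| $G(\infty)<\infty$ | $\Omega(\log T)$ | $O(1)$ |

## 4 The Probing UCB algorithm

Our policy converts a long block of weak observations into one estimate that behaves like a sample from $\mathcal N(\mu_k,\frac12I_2)$. A UCB rule runs on these estimates, one step per block. Meanwhile, the remaining power goes to the arm that the rule has recently preferred.

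### 4.1 Probes

**Definition 2 (Probe).** A *probe* consists of one rule for each $m\ge2$. The rule sets the power of one arm for $m$ consecutive rounds, using only that arm's outcomes in those rounds. It then returns $\hat X_m\in\mathbb R^2$ with $|\hat X_m|\le\sqrt{\log m}$. Its *cost* $c(m)$ is the expected total power spent. The probe is *valid* for $f$ if, for every mean $\mu$ and every $\bar\lambda<\infty$,

$$\limsup_{m\to\infty}\ \sup_{|\lambda|\le\bar\lambda}\Big(\log\mathbb E e^{\langle\lambda,\hat X_m-\mu\rangle}-\frac{|\lambda|^2}4\Big)\le0 .\tag{3}$$

We always enforce the bound on $|\hat X_m|$ by replacing a larger output with zero. The *full-power probe* uses $p=1$ and returns the sample mean. It is valid, but costs $m$. The next two lemmas give much cheaper probes.

**Lemma 1 (Known noise).** *For each $f$ satisfying (A3), there is a valid probe with $c(m)\le(1+o(1))/J(m)$ for every $\mu$.*

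**Lemma 2 (Unknown noise).** *There is a single probe that is valid for every $f$ satisfying (A2). For each such $f$ and every $\mu$, it has $c(m)\le(1+o(1))/J(m^{\gamma/64})$.*

The second probe begins with rounds of almost zero power. These reveal the noise law at negligible cost, extending the observation of [1] that the variance can be learned for free.

**Algorithm 1: Probing UCB.** The input is a probe for each arm. Ties go to the smallest index. For blocks $n=1,2,\dots$, of lengths $m_n=\lceil e^{\sqrt n}\rceil$:

1. Let $N_k$ be the number of outputs stored for arm $k$, and let $\bar X_k$ be their average. Select an arm $k_n$ maximizing
$$U_k(n)=|\bar X_k|+\big(\sqrt n/N_k\big)^{1/2},$$
where $U_k(n)=\infty$ if $N_k=0$.
2. Let the *leader* $\hat k_n$ be the most frequent arm among the $k_j$ with $n-n^{3/4}<j\le n$.
3. If $k_n=\hat k_n$, run the full-power probe on it. Otherwise, run the input probe on $k_n$ and give all remaining power to $\hat k_n$.
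4. Store the output for arm $k_n$.

The algorithm does not use the horizon, and it powers at most two arms in any round.

### 4.2 Optimality of Probing UCB

**Theorem 2 (Regret upper bound).**

*(a) If every $f_k$ satisfies (A3), then Algorithm 1 with the probes of Lemma 1 satisfies*

$$R^\pi(T)\le(1+o(1))\,\mathcal G(T)+O(1).$$

*(b) If every $f_k$ satisfies (A2) with exponent $\gamma$, and $\beta=\gamma/64$, then Algorithm 1 with the probe of Lemma 2 satisfies*

$$R^\pi(T)\le(1+o(1))\,\beta^{-1}\mathcal G(T^\beta)+O(1)=O(\mathcal G(T)).$$

*This policy knows neither the densities nor $\gamma$.*

Both policies are uniformly efficient, since $G_k(T)\le\log T/J_k(1)$. Part (b) also gives

$$\limsup_{T\to\infty}\frac{R^\pi(T)}{\log T}\le\sum_{k\ne k^\star}\frac1{\Delta_kJ_k(\infty)}\le\sum_{k\ne k^\star}\frac{\sigma_k^2}{\Delta_k}.$$

So one policy attains the constant of [1] for Gaussian noise of unknown variance, and strictly improves on it whenever a suboptimal arm has non-Gaussian noise. Combining Theorems 1(a) and 2(b) gives the following classification.

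**Corollary 1.** *Let all arms share a density satisfying (A1) and (A2). The optimal regret is of order $\log T$ if and only if the Fisher information is finite. A policy with bounded regret on each instance exists if and only if $\int_1^\infty dt/(tJ(t))<\infty$.*

## 5 Application to nearly Gaussian noise

In this section all arms share one density. We say that the optimal regret is asymptotic to a given function if, for all means, every uniformly efficient policy incurs at least $1-o(1)$ times that function, and one such policy incurs at most $1+o(1)$ times it.

By (1), $G$ is always a concave function of $\log T$. Between the bounded and logarithmic regimes, this is the only restriction on its growth.

**Theorem 3 (Every concave rate occurs).** *Let $\rho:[0,\infty)\to[0,\infty)$ be concave and unbounded, with $\rho(x)=o(x)$, and let $\varepsilon>0$. There is a circularly symmetric $C^\infty$ density $f$ with $|\log(f/f_{\rm G})|\le\varepsilon$ whose optimal regret is asymptotic to*

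$$\rho(\log T)\sum_{k\ne k^\star}\frac1{\Delta_k}.$$

*For the same density, every uniformly efficient non-spreading policy satisfies*

$$\liminf_{T\to\infty}\frac{R^\pi(T)}{\log T}\ge\sum_{k\ne k^\star}\frac{\Delta_k}{\Delta_k^2+2\varepsilon}.$$

For example, $\sqrt{\log T}$, $\log T/\log\log T$ and $\log\log\log T$ are all optimal rates. The perturbations that produce them barely change the classical lower bound.

The transition can also be seen in an explicit family. For $\alpha\in(0,1)$ and $\varepsilon>0$, let

$$f(x)=\frac1Z\,e^{-|x|^2}\big(1+\varepsilon|y(x)|^\alpha\big)^2,\qquad y(x)=\frac{|x|^2-1}{|x|^2+1},\tag{4}$$

where $Z$ is the normalizing constant. This density has a cusp along the unit circle.

**Theorem 4 (One cusp).** *For the density (4), the optimal regret is $\Theta(\log T)$ if $\alpha>1/2$ and bounded if $\alpha<1/2$. For $\alpha=1/2$, it is asymptotic to*

$$\frac{2eZ}{\pi\varepsilon^2}\,\log\log T\sum_{k\ne k^\star}\frac1{\Delta_k}.$$

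## 6 Conclusions

Under (A1) and (A2), the logarithmic lower bound for weighted information extends exactly to the noise laws with finite Fisher information. For the others, the optimal order is the integral (1), which may diverge arbitrarily slowly or converge. Spreading power can therefore improve the regret by an unbounded factor.

Our results are asymptotic, and for a small perturbation of the Gaussian the improvement may appear only at very long horizons. We determined the leading constant for known noise with an unbounded, slowly varying profile. For general non-Gaussian noise with finite Fisher information, and for general unknown noise, we determined only the order. It also remains open whether Weighted Thompson Sampling, run with the true likelihood, attains these rates.

## References

[1] M. I. Müller and C. R. Rojas, "Asymptotically optimal bandits under weighted information," arXiv:2105.14114, 2021.

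[2] M. I. Müller, P. E. Valenzuela, A. Proutiere, and C. R. Rojas, "A stochastic multi-armed bandit approach to nonparametric $\mathcal H_\infty$-norm estimation," in *IEEE Conference on Decision and Control*, 2017.

[3] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Advances in Applied Mathematics*, vol. 6, 1985.

[4] N. Chen and W. Li, "Allocating divisible resources on arms with unknown and random rewards," arXiv:2306.16578, 2023.

[5] R. Kleinberg, A. Slivkins, and E. Upfal, "Bandits and experts in metric spaces," arXiv:1312.1277, 2013.

[6] S. Bubeck, V. Perchet, and P. Rigollet, "Bounded regret in stochastic multi-armed bandits," arXiv:1302.1611, 2013.

[7] R. Degenne, E. Garcelon, and V. Perchet, "Bandits with side observations: Bounded vs. logarithmic regret," arXiv:1807.03558, 2018.

[8] K.-S. Jun and C. Zhang, "Crush optimism with pessimism: Structured bandits beyond asymptotic optimality," arXiv:2006.08754, 2020.

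[9] W. Cowan and M. N. Katehakis, "Asymptotic behavior of minimal-exploration allocation policies: Almost sure, arbitrarily slow growing regret," arXiv:1505.02865, 2015.

[10] I. A. Ibragimov and R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

[11] S. Gupta, J. C. H. Lee, E. Price, and P. Valiant, "Finite-sample maximum likelihood estimation of location," in *NeurIPS*, 2022.

[12] C. J. Stone, "Adaptive maximum likelihood estimators of a location parameter," *Annals of Statistics*, vol. 3, 1975.

[13] A. Hyvärinen, "Estimation of non-normalized statistical models by score matching," *Journal of Machine Learning Research*, vol. 6, 2005.

[14] S. Verdú, "On channel capacity per unit cost," *IEEE Transactions on Information Theory*, vol. 36, 1990.

[15] A. Garivier, P. Ménard, and G. Stoltz, "Explore first, exploit next: The true shape of regret in bandit problems," *Mathematics of Operations Research*, vol. 44, 2019.

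[16] P. Auer, N. Cesa-Bianchi, and P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Machine Learning*, vol. 47, 2002.

[17] S. Bubeck, R. Munos, and G. Stoltz, "Pure exploration in multi-armed bandits problems," in *Algorithmic Learning Theory*, 2009.

[18] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.

[19] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Annals of Probability*, vol. 18, 1990.

# Appendix

The proofs use four technical lemmas, which are stated and proved in Appendix G. The letter $C$ denotes a constant that may change from line to line, and $\nabla^2$ is the Laplacian.

Write $g^v=g(\cdot-v)$, and put

$$H(v)=\|s^v-s\|_2,\qquad D(v)=\int f\log(f/f^v).$$

Plancherel's theorem gives $H(v)^2=2\,\mathbb E[1-\cos\langle v,W\rangle]$. By the monotonicity of $J(u)$ and $J(u)/u$, for all $v\neq0$ and $u>0$,

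$$\tfrac14H(v)^2\le|v|^2J(|v|^{-2})\le J(u)\big(|v|^2+1/u\big).\tag{5}$$

Let $\eta$ be the probability density proportional to $e^{-\sqrt{1+|x|^2}}$, and put $\eta_r(x)=r^{-2}\eta(x/r)$. The characteristic function $\phi$ of $\eta$ is real, radial and rapidly decreasing, with $1-\phi(\omega)=O(|\omega|^2)$. Since $|\nabla\eta|\le\eta$, both $g=s*\eta_r$ and $g=f*\eta_r$ are smooth and positive and satisfy

$$|\nabla g|\le g/r.\tag{6}$$

## A Proof of Theorem 1: regret lower bound

Fix a suboptimal arm $k$ and $\epsilon\in(0,1)$, and drop the index $k$ from $J,G,D$. Choose $\theta$ with $|\theta|=\Delta_k+\epsilon$ and $|\mu_k+\theta|=|\mu^\star|+\epsilon$. Let $\mathbb P'$ be the law obtained by replacing $\mu_k$ with $\mu_k+\theta$. Under $\mathbb P'$, arm $k$ is the unique optimal arm.

**The information needed by each round.** By the chain rule, the divergence of $\mathbb P$ from $\mathbb P'$ on the first $t$ rounds is

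$$S_t=\sum_{i\le t}\mathbb E\,D\big(\sqrt{p_k^i}\,\theta\big).$$

Let $E_t=\{z_k(t)\le t/2\}$. Uniform efficiency and Markov's inequality give $\mathbb P(E_t)\to1$ and $\mathbb P'(E_t)=o(t^{\alpha-1})$ for every $\alpha>0$. By data processing,

$$S_t\ge\mathbb P(E_t)\log\frac1{\mathbb P'(E_t)}-\log2\ge(1-o(1))\log t.\tag{7}$$

Hence $S_t\ge(1-\epsilon)\sum_{i\le t}1/i-C$ for all $t\ge1$.

Put $w_t=1/J(t^{1+\epsilon})$, which is nonincreasing, and $S_0=0$. Summation by parts gives

$$\sum_{t\le T}w_t(S_t-S_{t-1})=w_TS_T+\sum_{t<T}(w_t-w_{t+1})S_t\ge(1-\epsilon)\sum_{t\le T}\frac{w_t}t-Cw_1.\tag{8}$$

Moreover,

$$\sum_{t\le T}\frac{w_t}t\ge\int_1^T\frac{dt}{tJ(t^{1+\epsilon})}=\frac{G(T^{1+\epsilon})}{1+\epsilon}\ge\frac{G(T)}{1+\epsilon}.$$

**The price of that information.** Lemma 4 with $u=t^{1+\epsilon}$ gives, for all large $t$,

$$w_t(S_t-S_{t-1})\le c_0\big(|\theta|^2\,\mathbb Ep_k^t+t^{-1-\epsilon}\big).$$

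The finitely many earlier terms are finite, and $\sum_tt^{-1-\epsilon}<\infty$. Comparing with (8),

$$\mathbb Ez_k(T)\ge\frac{1-\epsilon}{c_0(1+\epsilon)(\Delta_k+\epsilon)^2}\,G(T)-O(1).$$

Multiply by $\Delta_k$ and sum over $k$. A sufficiently small $\epsilon$ gives (a). Under the hypotheses of (b), Lemma 4 allows $c_0=1+\epsilon$, and $\epsilon$ is arbitrary. ∎

## B Proof of Lemma 1: known noise

**The probe.** For $m<1/J(1)$, spend nothing and return zero. Otherwise choose $u\ge1$ with $u/J(u)=m$, which is possible by continuity. Use power $1/u$ in every round, and write $h=u^{-1/2}$ and $J_*=J(u)$.

The cost is $mh^2=1/J_*$. Since $u\ge mJ(1)$, condition (A3) gives $J_*\ge(1-o(1))J(m)$, as required.

By (A3) we can choose $r=r_m$, with $r/h$ growing sufficiently slowly, so that

$$r\to0,\qquad h/r\to0,\qquad J(r^{-2})\sim J_* .$$

Put $g=s*\eta_r$ and $\psi=-\nabla g/g$. The probe returns $\sum_{i\le m}Z_i$, where $Z_i=h\psi(Y_i)$.

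We check the three hypotheses of Lemma 5. The first is immediate, because (6) gives $|Z_i|\le h/r\to0$.

**Second moments.** Let $v=h\mu$, so that $Y_i$ has density $(s^v)^2$. By (5), $H(v)=O(h\sqrt{J_*})$. By Lemma 3, $\|s-g\|_2=o(r\sqrt{J_*})$. Since $\psi g=-\nabla g$ and $|\psi|\le1/r$,

$$\|\psi s+\nabla g\|_2+\|\psi s^v+\nabla g\|_2\le\frac{2\|s-g\|_2+H(v)}r=o(\sqrt{J_*}).\tag{9}$$

For a unit vector $\nu$, circular symmetry and Lemma 3 give

$$\|\langle\nu,\nabla g\rangle\|_2^2=\tfrac12\mathbb E\big[|W|^2\phi(rW)^2\big]\sim J_*/2.$$

Thus (9) yields $m\,\mathbb E\langle\nu,Z_i\rangle^2=mh^2\|\langle\nu,\psi\rangle s^v\|_2^2\to1/2$, uniformly in $\nu$.

**Mean.** The field $\psi$ is bounded and odd, so $\int\psi s^2=0$. By (9) and Cauchy–Schwarz,

$$\mathbb E\psi(Y_i)=\int\psi\,(s^v+s)(s^v-s)=-2\int(s^v-s)\nabla g+o(hJ_*).$$

By Plancherel's theorem, the main term equals $2\,\mathbb E[W\phi(rW)\sin\langle v,W\rangle]$. Using $|\sin x-x|\le x^2$, circular symmetry and Lemma 3, this is

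$$\mathbb E\big[|W|^2\phi(rW)\big]\,v+O\big(h^2\,\mathbb E[|W|^3|\phi(rW)|]\big)=J_*v+o(hJ_*).$$

Since $mh^2J_*=1$, we obtain $m\,\mathbb EZ_i\to\mu$. Lemma 5 shows that the probe is valid. ∎

## C Proof of Lemma 2: unknown noise

### C.1 The probe

Put $M=m^{1/16}$ and $q=\lfloor m/2\rfloor$. Let $\Psi$ be the set of $C^2$ fields $\psi:\mathbb R^2\to\mathbb R^2$ such that:

- $\psi(Ox)=O\psi(x)$ for every orthogonal matrix $O$;
- $\psi(x)=0$ for $|x|\ge M$;
- the components of $\psi$ and their partial derivatives of order at most two are bounded by $M$.

By the Arzelà–Ascoli theorem, $\Psi$ contains a finite $1/m$-net in the $C^1$ norm. Fix one. Define

$$a(\psi)=\tfrac12\mathbb E\operatorname{div}\psi(\xi),\qquad b(\psi)=\mathbb E|\psi(\xi)|^2,\qquad\Lambda(\psi)=2a(\psi)-b(\psi).$$

In the first $q$ rounds, use power $m^{-3}$. Let $\hat a(\psi),\hat b(\psi)$ be the empirical versions of $a(\psi),b(\psi)$, computed with these outcomes $Y_i$ in place of $\xi$. Choose $\hat\psi$ in the net to maximize $2\hat a-\hat b$. Call the maximum $\hat J$, and write $\hat a=\hat a(\hat\psi)$.

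If $\hat J\le1/q$, spend nothing further and return zero. Otherwise $\hat a\ge\hat J/2>0$. Use power $p=1/(q\hat J)$ in the next $q$ rounds, and return the sum over those rounds of

$$Z_i=\frac{\hat\psi(Y_i)}{q\sqrt p\,\hat a}.$$

Any remaining round receives zero power.

### C.2 The class contains a good field

We claim that

$$\sup_{\psi\in\Psi}\Lambda(\psi)\ge(1-o(1))J(m^{\gamma/64}).\tag{10}$$

Let $r=M^{-1/4}=m^{-1/64}$, $\bar f=f*\eta_r$ and $I=\|\nabla\sqrt{\bar f}\|_2^2$. Condition (A2), the bound $J(u)\le u$ and (5) give $H(v)^2\le C|v|^{2\gamma}$ for all $v$. By convexity of the squared Hellinger distance,

$$\|\sqrt{\bar f}-s\|_2^2\le\int H(v)^2\eta_r(v)\,dv=O(r^{2\gamma}).$$

Lemma 6 with $u=r^{-\gamma}$ gives $\sqrt I\ge\sqrt{J(r^{-\gamma})}-O(r^{\gamma/2})$. Hence $I\ge(1-o(1))J(m^{\gamma/64})$.

Set $\psi_0=-\nabla\bar f/(2\bar f)$ and $\psi_1=\psi_0*\eta_r$. Fubini's theorem and Jensen's inequality give, respectively,

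$$\int f\operatorname{div}\psi_1=-\int\langle\psi_0,\nabla\bar f\rangle=2I,\qquad\int f|\psi_1|^2\le\int\bar f|\psi_0|^2=I.$$

Thus $\Lambda(\psi_1)\ge I$.

By (6), the derivatives of $\psi_1$ of order $j\le2$ are $O(r^{-1-j})=O(M^{3/4})$. Multiply $\psi_1$ by $\chi(x/M)$, where $\chi$ is a fixed smooth radial cutoff equal to one on $|x|\le1/2$ and zero on $|x|\ge1$. The product lies in $\Psi$ for large $m$. The cutoff changes $\Lambda$ by at most

$$Cr^{-2}\,\mathbb P(|\xi|>M/2)=O(M^{-3/2}).$$

This proves (10). Passing to the net loses only $O(M/m)$.

### C.3 Cost and validity

The Dvoretzky–Kiefer–Wolfowitz inequality [19] states that the empirical distribution function of $q$ i.i.d. real variables is uniformly within $x$ of the true one, except with probability at most $2e^{-2qx^2}$. Apply it to the norms $|\xi_i|$ in the first $q$ rounds, with $x=m^{-1/4}$. The resulting good event $E$ has $\mathbb P(E^c)\le2e^{-\sqrt m/2}$.

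For $\psi\in\Psi$, the functions $\operatorname{div}\psi$ and $|\psi|^2$ are radial and $O(M^2)$-Lipschitz. As functions of the radius, they have total variation $O(M^3)$. On $E$, integration by parts therefore gives

$$\sup_{\psi\in\Psi}\big(|\hat a(\psi)-a(\psi)|+|\hat b(\psi)-b(\psi)|\big)=O\big(M^3m^{-1/4}+M^2m^{-3/2}|\mu|\big)=o(1).$$

Write $a=a(\hat\psi)$ and $b=b(\hat\psi)$. Together with (10), this shows that, uniformly on $E$,

$$\hat J\ge(1-o(1))J(m^{\gamma/64}),\qquad\hat J\sim2a-b,\qquad\hat a\sim a.$$

In particular, $\hat J$ and $\hat a$ are bounded away from zero, $p=O(1/m)$, and $\hat J/\hat a^2\le4/\hat J=O(1)$.

The cost is at most

$$m^{-2}+\frac{1+o(1)}{J(m^{\gamma/64})}+m\,\mathbb P(E^c).$$

This has the claimed form because $J(m^{\gamma/64})\le m$.

For validity, condition on the first $q$ rounds and suppose that $E$ holds. By orthogonal symmetry, $\hat\psi(\xi)$ has mean zero, second-moment matrix $(b/2)I_2$ and expected Jacobian $aI_2$. Taylor's theorem gives, uniformly on $E$ and over unit vectors $\nu$,

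$$|Z_i|=O(M/\sqrt m),\qquad q\,\mathbb EZ_i=\frac a{\hat a}\mu+O(M\sqrt p)\to\mu,$$

$$q\,\mathbb E\langle\nu,Z_i\rangle^2=\frac{\hat J}{\hat a^2}\Big(\frac b2+O(M^2\sqrt p)\Big)=(1+o(1))\frac{(2a-b)b}{2a^2}+o(1)\le\frac12+o(1).$$

Lemma 5 gives (3) conditionally, uniformly on $E$. The event $E^c$ adds at most $\mathbb P(E^c)e^{\bar\lambda(\sqrt{\log m}+|\mu|)}=o(1)$ to the expectation in (3). ∎

## D Proof of Theorem 2: regret upper bound

Suppose that the probe of each arm is valid, with cost $c_k(m)\le(1+o(1))/J_k(m^\beta)$ for some $\beta\in(0,1]$. Fix $0<\epsilon<\min_{k\ne k^\star}\Delta_k/2$ and put $d_k=\Delta_k-2\epsilon$. We prove that, for $k\neq k^\star$,

$$\mathbb Ez_k(T)\le\frac{1+\epsilon}{\beta d_k^2}\,G_k(T^\beta)+O(1).\tag{11}$$

Since $\epsilon$ is arbitrary, both parts then follow from Lemmas 1 and 2.

### D.1 Concentration

The full-power probe is valid. Indeed, by Chebyshev's inequality, for large $m$ its expectation in (3) is at most

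$$e^{\bar\lambda m^{-1/4}}+\sigma^2m^{-1/2}e^{\bar\lambda(\sqrt{\log m}+|\mu|)}=1+o(1).$$

Let $\bar X_{k,N}$ be the average of the first $N$ outputs of arm $k$. Events involving it are understood to include that these outputs exist. We claim that, for every unit vector $\nu$, every $0\le x\le|\mu^\star|$ and every $N\ge1$,

$$\mathbb P\big(\langle\nu,\bar X_{k,N}-\mu_k\rangle\ge x\big)\le Ce^{-N(x^2-\epsilon^2/8)}.\tag{12}$$

Let $\hat X^n$ be the output of block $n$, and put $\lambda=2x\nu$. The arm and the probe are chosen before the block starts, and the block uses fresh noise. By validity and boundedness of the outputs, on $\{k_n=k\}$,

$$\log\mathbb E\big[e^{\langle\lambda,\hat X^n-\mu_k\rangle}\,\big|\,\text{earlier blocks}\big]\le x^2+\epsilon^2/8+b_n.$$

Here the $b_n\ge0$ are deterministic, do not depend on $x$ or $\nu$, and vanish for large $n$. Consequently

$$\exp\sum_{j\le n:\,k_j=k}\big(\langle\lambda,\hat X^j-\mu_k\rangle-x^2-\epsilon^2/8-b_j\big)$$

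is a nonnegative supermartingale starting at one. Its maximal inequality gives (12) with $C=\exp\sum_jb_j$.

**The optimal arm.** Let $A_n=\{U_{k^\star}(n)<|\mu^\star|-\epsilon\}$. On $A_n$, some $1\le N\le n$ satisfies

$$|\mu^\star|-|\bar X_{k^\star,N}|>x_N:=\epsilon+(\sqrt n/N)^{1/2}.$$

This forces $x_N<|\mu^\star|$, and hence $N>\sqrt n/|\mu^\star|^2$. For such $N$,

$$N(x_N^2-\epsilon^2/8)\ge\sqrt n+N\epsilon^2/2\ge(1+\delta)\sqrt n,\qquad\delta=\frac{\epsilon^2}{2|\mu^\star|^2}.$$

Applying (12) with $\nu=-\mu^\star/|\mu^\star|$ and summing over $N$ gives

$$\mathbb P(A_n)\le Cne^{-(1+\delta)\sqrt n}.\tag{13}$$

**The suboptimal arms.** Let $\tau_k$ be the supremum of those $N$ with $|\bar X_{k,N}-\mu_k|>\epsilon$, or zero if there are none. Apply (12) with $x=\epsilon/2$ in the four coordinate directions and sum the geometric tail. This gives

$$\mathbb P(\tau_k\ge N)\le Ce^{-N\epsilon^2/8}.\tag{14}$$

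Suppose that $k_n=k\ne k^\star$, that $A_n$ fails, and that arm $k$ has $N>\tau_k$ earlier outputs. Then $|\mu_k|+\epsilon+(\sqrt n/N)^{1/2}\ge|\mu^\star|-\epsilon$, so

$$Nd_k^2\le\sqrt n.\tag{15}$$

### D.2 Power given to a wrong leader

Suppose that $\hat k_n=k\ne k^\star$. Let $j$ be the last block in $(n-n^{3/4},n]$ with $k_j=k$. Before block $j$, arm $k$ has at least $n^{3/4}/K-1$ outputs. For large $n$ this exceeds $\sqrt j/d_k^2$. By (15), either $A_j$ holds or $\tau_k\ge n^{3/4}/K-1$.

Since $\sqrt j\ge\sqrt n-n^{1/4}$, the bounds (13) and (14) give

$$\mathbb P(\hat k_n\ne k^\star)\le Cn^2e^{-(1+\delta)(\sqrt n-n^{1/4})}+Ce^{-\epsilon^2n^{3/4}/(8K)}.$$

As $m_n\le2e^{\sqrt n}$, the series $\sum_nm_n\mathbb P(\hat k_n\ne k^\star)$ converges. Wrong leaders therefore receive bounded expected total power.

### D.3 Power spent on probes

Let $n_T$ be the block containing round $T$. Then $\sqrt{n_T}\le\log T+1$. Conditioning at the start of each block,

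$$\mathbb Ez_k(T)\le O(1)+\mathbb E\sum_{n\le n_T}c_k(m_n)\mathbf 1\{k_n=k\}.$$

Let $w(x)=1/J_k(e^{\beta x})$, which is nonincreasing. The costs $c_k(m_n)$ are bounded, and $c_k(m_n)\le(1+\epsilon)w(\sqrt n)$ for all $n$ beyond some $n_0$.

Consider the selections of arm $k$ for which $n\le n_0$, or $A_n$ holds, or the number $N$ of earlier outputs is at most $\tau_k$. Their expected number is at most $n_0+\sum_n\mathbb P(A_n)+\mathbb E\tau_k+1<\infty$.

The remaining selections have distinct values $N\ge1$. By (15), each has $Nd_k^2\le\sqrt n\le\log T+1$, and so costs at most $(1+\epsilon)w(Nd_k^2)$. Their total is at most

$$\frac{1+\epsilon}{d_k^2}\int_0^{\log T+1}w(x)\,dx=\frac{1+\epsilon}{\beta d_k^2}\,G_k(T^\beta)+O(1).$$

This proves (11). ∎

## E Proof of Theorem 3: every concave rate

**Regularizing the rate.** For $j\ge1$, put

$$w_j=\frac{\rho(j\log4)-\rho((j-1)\log4)}{\log4}.$$

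These numbers are positive and nonincreasing, and their partial sums diverge but are $o(n)$. Define

$$\tilde w_1=w_1,\qquad\tilde w_j=\max\{w_j,(1-j^{-1/2})\tilde w_{j-1}\}.$$

Then $\tilde w_j$ is nonincreasing and $\tilde w_j/\tilde w_{j-1}\to1$. Also $0\le\tilde w_j-w_j\le\sqrt j\,(\tilde w_{j-1}-\tilde w_j)$, since the right side equals $\tilde w_{j-1}$ whenever $\tilde w_j>w_j$. Summing by parts,

$$\sum_{j\le n}(\tilde w_j-w_j)\le\sqrt2\,w_1+\sum_{j\le n}\frac{\tilde w_j}{2\sqrt j}=o\Big(\sum_{j\le n}\tilde w_j\Big).$$

Thus $L_j=1/\tilde w_j$ is nondecreasing and satisfies

$$L_j\to\infty,\qquad L_j/L_{j-1}\to1,\qquad(\log4)\sum_{j\le n}1/L_j\sim\rho(n\log4).\tag{16}$$

In particular, $L_j=e^{o(j)}$ and $\delta_j:=L_j-L_{j-1}=o(L_j)$.

**The density.** Fix a nonzero smooth function $\zeta$ with compact support in $(0,1)$. For $j\ge3$, let $\zeta_j(x)$ be the positive multiple of $\zeta(2^j(|x|-\log j))$ with $\|\nabla\zeta_j\|_2=1$. The supports lie in disjoint annuli, and only finitely many meet any bounded set. Polar coordinates give

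$$\|\zeta_j\|_\infty=O(2^{-j/2}),\qquad\|\zeta_j\|_2=O(2^{-j}),\qquad\|\nabla^2\zeta_j\|_2=O(2^j).$$

Set

$$s=c\sqrt{f_{\rm G}}+\sum_{j>j_0}\sqrt{\delta_j}\,\zeta_j .$$

The absolute value of the series, divided by $\sqrt{f_{\rm G}}$, is at most

$$C\sup_{j>j_0}\sqrt{L_j}\,2^{-j/2}e^{(1+\log j)^2/2},$$

which tends to zero as $j_0\to\infty$. For large $j_0$ we can therefore choose $c$ near one so that $\|s\|_2=1$, $s>0$, and $f=s^2$ satisfies $|\log(f/f_{\rm G})|\le\varepsilon$. The density $f$ is smooth and circularly symmetric, and it satisfies (A1) by (2).

**Its profile.** Let $g_n$ be $s$ with the series stopped at $j=n$. The supports are disjoint, so $\|\nabla g_n\|_2=\sqrt{L_n}+O(1)$. By (16),

$$4^n\|s-g_n\|_2^2\le C\sum_{j>n}4^{n-j}\delta_j=o(L_n),$$

$$4^{-n}\|\nabla^2g_n\|_2^2\le C4^{-n}+C\sum_{j_0<j\le n}4^{j-n}\delta_j=o(L_n).$$

Lemma 6 gives $J(4^n)\sim L_n$. By monotonicity and (16), $J$ is unbounded and slowly varying, and $G(T)\sim\rho(\log T)$. Theorems 1(b) and 2(a) give the optimal regret.

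**Non-spreading policies.** For such a policy, $S_t=D(\theta)\,\mathbb Ez_k(t)$ in (7). Integrating the first inequality of (2) gives $D(\theta)\le|\theta|^2+2\varepsilon$. Let $|\theta|\downarrow\Delta_k$, multiply by $\Delta_k$ and sum over $k$. ∎

## F Proof of Theorem 4: one cusp

Condition (A1) holds by (2). For small $r>0$, let $g$ be obtained from $s=Z^{-1/2}e^{-|x|^2/2}(1+\varepsilon|y|^\alpha)$ by replacing $|y|^\alpha$ with $\chi_r(y)=(y^2+r^2)^{\alpha/2}$. We have

$$\big|\chi_r(y)-|y|^\alpha\big|\le Cr^2(|y|+r)^{\alpha-2},\qquad|\chi_r^{(i)}(y)|\le C(|y|+r)^{\alpha-i}\quad(i=1,2).$$

The function $y(x)$ has bounded derivatives. It vanishes only on the unit circle, where its radial derivative is one. Polar coordinates give

$$r^{-1}\|s-g\|_2+r\|\nabla^2g\|_2=O(r^{\alpha-1/2}).$$

By Lemma 6,

$$\sqrt{J(r^{-2})}=\|\nabla g\|_2+O(r^{\alpha-1/2}).\tag{17}$$

**Case $\alpha>1/2$.** Here $\|\nabla g\|_2=O(1)$, so $J$ is bounded and Corollary 1 applies.

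**Case $\alpha=1/2$.** The divergent part of $\|\nabla g\|_2^2$ comes from $\chi_r'$ near the unit circle:

$$\|\nabla g\|_2^2\sim\frac{2\pi\varepsilon^2}{eZ}\int_{-1/2}^{1/2}\frac{y^2\,dy}{4(y^2+r^2)^{3/2}}\sim\frac{\pi\varepsilon^2}{eZ}\log\frac1r .$$

By (17),

$$J(u)\sim\frac{\pi\varepsilon^2}{2eZ}\log u,\qquad G(T)\sim\frac{2eZ}{\pi\varepsilon^2}\log\log T.$$

Theorems 1(b) and 2(a) apply.

**Case $\alpha<1/2$.** Here $\|\nabla g\|_2=O(r^{\alpha-1/2})$, so $J(u)=O(u^{1/2-\alpha})$ and (A2) holds.

For a lower bound on $J$, take $v$ small. Consider the points $x$ with $||x|-1|\le|v|/10$ whose angle with $v$ is at most $\pi/4$. They form a set of area of order $|v|$, and they satisfy $||x-v|-1|\ge|v|/2$. On this set $|s^v-s|\ge c|v|^\alpha$ for some $c>0$, since the Gaussian factor changes by only $O(|v|)$.

Hence $H(v)^2\ge c'|v|^{1+2\alpha}$, and (5) gives $J(u)\ge c'u^{1/2-\alpha}/4$ for large $u$. Thus $G(\infty)<\infty$, and Theorem 2(b) gives bounded regret. ∎

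## G Technical lemmas

The first lemma is a standard property of slowly varying truncated second moments [18].

**Lemma 3.** *Assume (A3). Let $\kappa$ be bounded and measurable on $(0,\infty)$, with $\kappa(x)/x\to c$ as $x\downarrow0$. Then*

$$u\,\mathbb E\kappa(|W|^2/u)=(c+o(1))J(u)\qquad(u\to\infty).$$

*In particular, as $v\to0$ and $r\to0$,*

$$H(v)^2\sim\tfrac12|v|^2J(|v|^{-2}),\qquad\|s-s*\eta_r\|_2^2=o\big(r^2J(r^{-2})\big),$$

$$\mathbb E\big[|W|^2\phi(rW)^i\big]\sim J(r^{-2})\quad(i=1,2),\qquad\mathbb E\big[|W|^3|\phi(rW)|\big]=o\big(J(r^{-2})/r\big).$$

*Proof.* Given $\epsilon>0$, there are $\delta>0$ and $C$ such that

$$|\kappa(x)-c\min\{x,1\}|\le\epsilon\min\{x,1\}+C\mathbf 1\{x>\delta\}.$$

By (A3) and monotonicity,

$$\tfrac12\delta u\,\mathbb P(|W|^2>\delta u)\le J(\delta u)-J(\delta u/2)=o(J(u)).$$

These two bounds prove the first statement.

For $H(v)^2$, take $\kappa(x)=\pi^{-1}\int_0^{2\pi}(1-\cos(\sqrt x\cos\vartheta))\,d\vartheta$, which has $c=1/2$. For the other statements, regard $\phi$ as a function of the radius and take $\kappa(x)$ equal to $(1-\phi(\sqrt x))^2$, $x\phi(\sqrt x)^i$ and $x^{3/2}|\phi(\sqrt x)|$. ∎

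**Lemma 4.** *Assume (A1). There are $c_0$ and $u_0$ such that*

$$D(v)\le c_0J(u)\big(|v|^2+1/u\big)\qquad\text{for all }v\in\mathbb R^2,\ u\ge u_0 .$$

*If $J$ is also unbounded and satisfies (A3), any $c_0>1$ is admissible for a suitable $u_0$.*

*Proof.* Put $\ell=\log(f/f^v)$. Then

$$D(v)=\int f\,(\ell-1+e^{-\ell}),\qquad H(v)^2=\int f\,(1-e^{-\ell/2})^2 .$$

The ratio $(\ell-1+e^{-\ell})/(1-e^{-\ell/2})^2$ tends to $2$ at zero and is bounded on $(-\infty,B]$. For $\ell>B$, its numerator is at most $B+(\ell-B)$ and its denominator is bounded below. So, for all real $\ell$,

$$\ell-1+e^{-\ell}\le C_B(1-e^{-\ell/2})^2+(\ell-B)_+ .\tag{18}$$

Thus $D(v)\le C_BH(v)^2+B|v|^2$. The first claim follows from (5) and $J(u)\ge J(1)$ for $u\ge1$.

For the second claim, fix $\epsilon>0$. Choose $\delta\in(0,1)$ so that the ratio above is at most $2(1+\epsilon)$ when $|1-e^{-\ell/2}|\le\delta$. Let $F=\{|s^v-s|>\delta s\}$. Using this bound outside $F$ and (18) on $F$,

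$$D(v)\le2(1+\epsilon)H(v)^2+C_B\int_F(s^v-s)^2+B|v|^2 .\tag{19}$$

Fix $A\ge1$ with $e^{1/A}-1\le\delta/2$. Put $g=s*\eta_{A|v|}$ and $d=s-g$. By (6), $|g^v-g|\le\delta g/2$, and hence

$$|s^v-s|\le\tfrac\delta2s+2|d|+|d^v|.$$

On $F$ this gives $|s^v-s|\le4|d|+2|d^v|$. By Lemma 3,

$$\int_F(s^v-s)^2\le36\|d\|_2^2=o\big(|v|^2J(|v|^{-2})\big).$$

Insert this and the asymptotics of $H(v)$ into (19). Since $J$ is unbounded, there is $v_0>0$ such that

$$D(v)\le(1+2\epsilon)|v|^2J(|v|^{-2})\qquad(0<|v|\le v_0).$$

For these $v$, (5) completes the proof. For $|v|>v_0$, the bound $H(v)^2\le2$ gives $D(v)\le(2C_B/v_0^2+B)|v|^2$. This is at most $J(u)|v|^2$ for large $u$. ∎

**Lemma 5.** *For each $m$, let $Z_1,\dots,Z_q$ be i.i.d. in $\mathbb R^2$, where $q$ and the law may depend on $m$. Suppose that, for some $\epsilon_m\to0$ and all unit vectors $\nu$,*

$$|Z_i|\le\epsilon_m,\qquad|q\,\mathbb EZ_i-\mu|\le\epsilon_m,\qquad q\,\mathbb E\langle\nu,Z_i\rangle^2\le\tfrac12+\epsilon_m .$$

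*Let $\hat X_m=\sum_iZ_i$, replaced by zero if its norm exceeds $\sqrt{\log m}$. Then (3) holds, uniformly over all laws satisfying these bounds.*

*Proof.* Let $|\lambda|\le\bar\lambda$. From $e^x\le1+x+\frac12x^2e^{|x|}$ and $\log(1+x)\le x$,

$$\log\mathbb Ee^{\langle\lambda,\sum_iZ_i-\mu\rangle}\le\bar\lambda\epsilon_m+\tfrac12e^{\bar\lambda\epsilon_m}\big(\tfrac12+\epsilon_m\big)|\lambda|^2=\frac{|\lambda|^2}4+o(1).$$

The sum has bounded second moment, so it is replaced with probability $O(1/\log m)$. The replacement adds at most $e^{\bar\lambda|\mu|}O(1/\log m)$ to the expectation. ∎

**Lemma 6.** *Let $u>0$ and $g,\nabla g\in L^2$. Then*

$$\sqrt{J(u)}\le\|\nabla g\|_2+\sqrt u\,\|s-g\|_2 .$$

*If also $\nabla^2g\in L^2$, then*

$$\sqrt{J(u)}\ge\|\nabla g\|_2-\sqrt u\,\|s-g\|_2-u^{-1/2}\|\nabla^2g\|_2 .$$

*Proof.* We have $\sqrt{J(u)}=\|\min\{|\omega|,\sqrt u\}\,\hat s\|_2$. Replacing $\hat s$ with $\hat g$ changes this by at most $\sqrt u\,\|s-g\|_2$. Both claims now follow from Plancherel's theorem and

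$$0\le|\omega|-\min\{|\omega|,\sqrt u\}\le|\omega|^2/\sqrt u .\qquad∎$$
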